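\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}
\newtheorem*{remark*}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\begin{center}
{\LARGE From Near-Optimal Tests to Kolmogorov Widths:\\[3pt] Computational Barriers in Constrained Signal Detection}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Li and Neykov obtained efficient near-minimax tests for a Gaussian mean in a set $K\subset\R^d$ by approximating the Kolmogorov widths of $K$. We prove a converse: for type-2 bodies, near-minimax tests can be used as black boxes to approximate the widths. On any class of symmetric convex bodies that is closed under invertible linear maps and has type-2 constant $d^{o(1)}$, detection, width approximation and quadratic maximization are equivalent in the following sense. If one of them can be solved within a factor $O(d^\gamma)$ in time $\exp(O(d^\gamma))$ for every $\gamma>0$, then so can the others.

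We then consider orthosymmetric convex bodies within a factor $1+d^{-1/9}$ of an exactly 2-convex one. When these are given by polynomial-time programs, every polynomial-time test misses the minimax radius by a factor $\Omega(d^{1/16})$ on some of them, unless the randomized exponential time hypothesis fails. With polynomially many oracle queries, the best worst-case factor is unconditionally $\Theta(d^{1/8})$, and a test that ignores the constraint attains it. Finally, assuming planted clique is hard for circuits, an explicit orthosymmetric polytope has a polynomial gap that survives unlimited preprocessing.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection*{Constrained Signal Detection}

In $\R^d$ with unit Gaussian noise, a signal of unknown direction becomes detectable when its Euclidean norm reaches order $d^{1/4}$ \cite{IS}. Knowing that the signal lies in a set $K$ can lower this threshold greatly. The threshold is understood for ellipsoids \cite{Baraud,WW} and, more generally, for quadratically convex orthosymmetric (QCO) sets \cite{LN1}. The optimal tests are tailored to $K$. When $K$ is an input to the procedure, the tailoring is itself a computational task.

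\subsection*{Kolmogorov $k$-Width}

For a QCO set, a rate-optimal test projects the data onto a subspace that approximates $K$ well and applies a $\chi^2$ test there. The Kolmogorov widths measure the quality of the best such subspaces. Li and Neykov \cite{LN2} replace the subspace by the solution of a semidefinite program, which they solve by approximately maximizing quadratic forms over $K$. By \cite{BLN}, this is possible when the gauge of $K$ is sign-invariant and exactly 2-convex. The result is a robust polynomial-time test that loses only polylogarithmic factors on QCO sets. They leave open what happens for more general constraints, and in particular whether polynomial time forces a statistical loss.

\subsection*{Statistical-Computational Gaps}

Hardness of computing widths does not by itself answer this question. A test returns one bit, has to be correct only on Gaussian inputs, and may let the data guide it without ever forming a subspace. In estimation such a shortcut exists: thresholding is nearly minimax over orthosymmetric convex sets and never looks at the set. We show that detection over type-2 bodies has no comparable shortcut.

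\subsection{Problem Formulation and Our Contribution}

A \emph{body} is a compact, convex, origin-symmetric set $K\subset\R^d$, given with radii such that $rB\subset K\subset RB$. Here $B$ is the Euclidean unit ball. We observe $Y\sim\N(\mu,\sigma^2I_d)$ and test
\[
H_0:\mu=0\qquad\text{against}\qquad H_1:\mu\in K,\ \|\mu\|_2>\rho .
\]
This is the model of \cite{LN2} with one observation and no contamination. A robust procedure that is near-optimal for all sample sizes and contamination levels is near-optimal here, so our reductions and lower bounds apply to it.

\begin{definition}[$\kappa$-optimal test]
Fix $\alpha\in(0,1/4]$. We identify a randomized test with its rejection probability $\phi:\R^d\to[0,1]$. It \emph{detects at radius $\rho$} if $\E_0\phi\le\alpha$ and $\E_\mu\phi\ge1-\alpha$ for all $\mu\in K$ with $\|\mu\|_2>\rho$. The minimax radius $\rho^\star(K,\sigma)$ is the infimum of the radii at which some test detects. A test is \emph{$\kappa$-optimal} for $(K,\sigma)$ if it detects at radius $\kappa\rho^\star(K,\sigma)$.
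\end{definition}

An \emph{oracle} for $K$ answers a query $y\neq0$ with the gauge $\|y\|_K$, a subgradient of the gauge at $y$, and a maximizer of $\langle y,\cdot\rangle$ over $K$. This includes membership and separation. Up to numerical accuracy, these forms of access are polynomially equivalent \cite[Chapter 4]{GLS}.

Our results are as follows.
\begin{enumerate}
\item \textbf{Tests approximate widths} (Theorems \ref{thm:radius} and \ref{thm:equiv}). Tests that are near-optimal for a type-2 body at every noise level yield an approximately longest vector of that body. On classes closed under invertible linear maps and with type-2 constant $d^{o(1)}$, detection is therefore equivalent to width approximation and to quadratic maximization. The equivalence holds at the scale of subpolynomial factors and subexponential time.
\item \textbf{A gap from a worst-case assumption} (Theorem \ref{thm:eth}). Replace the 2-convexity constant $1$ in \cite{LN2} by $1+d^{-1/9}$ and keep the other hypotheses. Then no polynomial-time test is $O(1)$-optimal unless $\mathsf{NP}=\mathsf{RP}$. None is $o(d^{1/16})$-optimal under the randomized exponential time hypothesis. The test may read the program that implements the oracle.
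\item \textbf{The exact loss under oracle access} (Theorem \ref{thm:oracle}). On the same class, the best factor attainable with polynomially many queries has order exactly $d^{1/8}$.
\item \textbf{A second source of hardness} (Theorem \ref{thm:pc}). For type-2 bodies, detection is easy once a good subspace has been supplied. For a fixed sequence of orthosymmetric polytopes, no preprocessing removes the gap, provided that planted clique is hard for circuits.
\end{enumerate}

The first two results rest on one observation. A near-optimal test must detect Gaussian priors that are only slightly above the detection threshold. The data under such a prior have small divergence from the null, even when the signals are very long. Hence pure noise lands, with non-negligible probability, at a point where the Hessian of the smoothed test is correlated with the covariance of the prior. We can compute that Hessian without ever sampling from the alternative.

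\subsection{Related Work}

The closest work is \cite{LN2}, which goes from quadratic maximization to widths to tests. Neykov \cite{Ney} follows the same route for estimation. His Appendix G also exhibits a tractable convex body on which estimation has a gap under a low-degree conjecture. The semidefinite relaxation of the widths is from \cite{VVYZ}. Hardness of radius and quadratic maximization problems is studied in \cite{Bri,BGKKLS,BLN}, and the last of these shows that a bounded type-2 constant does not ensure tractability. We know of no earlier reduction from these problems to minimax detection. Information-theoretic bounds for general sets appear in \cite{JP,APV}.

Most computational lower bounds in statistics start from an average-case conjecture \cite{BR,MW}. An exception is \cite{ZWJ}, which treats sparse estimators in regression. Tang, Han and Zhang \cite{THZ} argue in the direction opposite to ours, from statistical gaps to hardness of norm approximation. Nagda and Wein \cite{NW} turn weak Gaussian tests into strong ones.

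Several tools are borrowed. Turning a distinguisher into a reconstruction algorithm, at a cost exponential in the information it needs, is a standard theme in pseudorandomness. Hirahara \cite{Hir} uses it to obtain average-case hardness from exponential worst-case hardness. Dobzinski and Vondr\'ak \cite{DV} introduced the use of list-decodable codes to turn an oracle construction into an explicit one. The reduction in Theorem \ref{thm:pc} is that of Ma and Wu \cite{MW}.

\subsection{Notation}

Throughout, $g$ is a standard Gaussian vector and $h_K(y)=\max_{\theta\in K}\langle y,\theta\rangle$. Matrices carry the trace inner product, with Frobenius norm $\|\cdot\|_F$ and operator norm $\|\cdot\|_{\rm op}$. For a symmetric matrix, $A_+$ and $\min(A,u)$ act on the eigenvalues. The restriction of $y$ to a coordinate set $S$ is $y_S$. Positive constants $c,C,c_1,\dots$ depend only on $\alpha$.

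\subsection{Organization}

Section \ref{sec:linear} constructs the Gaussian priors that we need. Section \ref{sec:reduction} contains the reduction and the equivalence. Section \ref{sec:limits} gives the lower bounds, and Section \ref{sec:disc} lists open questions. Longer proofs are in Appendix \ref{sec:proofs}.

\section{Linear Approximations and Gaussian Priors}\label{sec:linear}

This section is preparatory. It uses the standard duality and mixture arguments for detection rates.

\subsection{Widths and Flat Covariances}

\begin{definition}[Widths and type 2]
For $0\le k\le d$, the Kolmogorov width is $D_k=D_k(K)=\min_P\max_{\theta\in K}\|\theta-P\theta\|_2$, where $P$ ranges over orthogonal projections of rank $k$. The type-2 constant $T_2(K)$ is the least $T$ such that
\[
\E\Big\|\sum_i\varepsilon_i\theta_i\Big\|_K^2\le T^2\sum_i\|\theta_i\|_K^2
\]
for all finite families $(\theta_i)$ and independent random signs $\varepsilon_i$.
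\end{definition}

The constant $T_2(K)$ is at least $1$ and is unchanged by invertible linear maps. Below, $T$ is a known upper bound on it. For $\lambda>0$ put
\[
W(\lambda)=\min_{0\le k\le d}\big\{D_k^2+\lambda\sqrt k\big\}.
\]
Since $D_d=0$, we have
\begin{equation}\label{eq:W}
\min\{\lambda,D_0^2\}\le W(\lambda)\le\min\{\lambda\sqrt d,D_0^2\}.
\end{equation}

\begin{lemma}\label{lem:flat}
For every $\lambda>0$ there is a matrix $\Sigma\succeq0$ such that
\[
\E\|\Sigma^{1/2}g\|_K^2\le T^2,\qquad\|\Sigma\|_F\le\lambda,\qquad\tr\Sigma\ge\frac{W(\lambda)}4,\qquad\|\Sigma\|_{\rm op}\le\frac{\lambda^2}{W(\lambda)} .
\]
\end{lemma}

The proof is in Appendix \ref{app:flat}.

\subsection{The Minimax Radius}

For a test $\phi$ and a matrix $\Gamma\succeq0$, define the advantage
\[
\Adv(\phi,\Gamma)=\E\phi\big((I+\Gamma)^{1/2}g\big)-\E\phi(g).
\]
We will use the small-ball bound
\begin{equation}\label{eq:small}
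\Pp\big(\|\Gamma^{1/2}g\|_2^2\le2^{-10}\tr\Gamma\big)\le\tfrac1{16}\qquad(\Gamma\ne0).
\end{equation}
It follows from $\E e^{-u\|\Gamma^{1/2}g\|_2^2}\le(1+2u\tr\Gamma)^{-1/2}$ and Markov's inequality with $u=2^9/\tr\Gamma$, which give the bound $\sqrt e/32$.

\begin{lemma}\label{lem:prior}
Let $\Sigma$ be as in Lemma \ref{lem:flat}, and let $\Gamma=\Sigma/(16T^2\sigma^2)$. If $\phi$ detects at radius $\sqrt{W(\lambda)}/(256T)$ for $(K,\sigma)$, then $\Adv(\phi(\sigma\,\cdot),\Gamma)\ge3/8$.
\end{lemma}

\begin{proof}
Let $\theta\sim\N(0,\sigma^2\Gamma)$. Markov's inequality gives $\Pp(\theta\notin K)\le1/16$. By \eqref{eq:small}, we have $\|\theta\|_2^2>2^{-16}W(\lambda)/T^2$ with probability at least $15/16$. So $\theta$ lies in the alternative with probability at least $7/8$, and the advantage is at least $\frac78\cdot\frac34-\frac14>\frac38$.
\end{proof}

\begin{proposition}\label{prop:rate}
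For an orthogonal projection $P$ of rank $k$, a $\chi^2$ test based on $PY$ detects at the radius $\rho$ given by
\[
\rho^2=\max_{\theta\in K}\|\theta-P\theta\|_2^2+32\sigma^2\sqrt k/\alpha .
\]
Moreover,
\begin{equation}\label{eq:rate}
2^{-16}T^{-2}W(\sigma^2)\le\rho^\star(K,\sigma)^2\le32\,W(\sigma^2)/\alpha .
\end{equation}
\end{proposition}

\begin{proof}
Rescale so that $\sigma=1$. If $k=0$, never reject. Otherwise reject when $\|PY\|_2^2-k>\sqrt{2k/\alpha}$. The statistic has mean $a=\|P\mu\|_2^2$ and variance $2k+4a$, so the level is at most $\alpha$. Under the alternative, $a>32\sqrt k/\alpha$ and the threshold is below $a/2$. Chebyshev's inequality bounds the probability of acceptance by $8k/a^2+16/a\le\alpha$. This proves the first claim and the upper bound.

For the lower bound, take $\lambda=\sigma^2$ in Lemma \ref{lem:prior}. The Kullback--Leibler divergence of $\N(0,I+\Gamma)$ from $\N(0,I)$ is at most $\|\Gamma\|_F^2/4\le2^{-10}$. By Pinsker's inequality no test has advantage $3/8$.
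\end{proof}

\section{From Tests to Kolmogorov Widths}\label{sec:reduction}

In this section we count oracle calls, Gaussian samples and operations of real linear algebra. Each call to a test uses fresh internal randomness.

\subsection{Extracting a Quadratic Form from a Test}

\begin{algo}[Hessian sampling]\label{alg:hess}
The input is a test $\phi$ and a number $L\ge1$.
\begin{enumerate}
\item Put $J=\lceil128L^2d(d+1)\rceil$. Draw $Z\sim\N(0,I/2)$ and $g_1,\dots,g_J\sim\N(0,I)$ independently.
\item Run the test at $Z+g_j/\sqrt2$ and record its decision $\xi_j\in\{0,1\}$.
\item Return $\widehat H=\frac2J\sum_j\xi_j(g_jg_j^\top-I)$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:hess}
Suppose that $\Gamma\succeq0$, $\|\Gamma\|_F\le L$ and $\Adv(\phi,\Gamma)\ge3/8$. With probability at least $e^{-6L^2}/(24L)$, the output of Algorithm \ref{alg:hess} satisfies
\[
\|\widehat H\|_F\le\tfrac74\qquad\text{and}\qquad\langle\widehat H,\Gamma\rangle\ge\tfrac14 .
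\]
\end{lemma}

\begin{remark*}
The algorithm does not know $\Gamma$. Its success probability depends on the Frobenius norm of $\Gamma$ and not on the signal energy $\tr\Gamma$, which can be $\sqrt d$ times larger.
\end{remark*}

\begin{proof}
The function $\psi(z)=\E\phi(z+g/\sqrt2)$ is smooth with bounded derivatives. Its Hessian is
\[
H(z)=2\,\E\big[\phi(z+g/\sqrt2)(gg^\top-I)\big].
\]
Here $\phi$ may be replaced by $\phi-\frac12$. For symmetric $A$ we have $\E\langle gg^\top-I,A\rangle^2=2\|A\|_F^2$. The Cauchy--Schwarz inequality therefore gives $\|H(z)\|_F\le\sqrt2$ for every $z$.

Let $P_t=\N(0,I/2+t\Gamma)$. Gaussian interpolation gives
\[
\frac38\le\int\psi\,dP_1-\int\psi\,dP_0=\frac12\int_0^1\!\!\int\langle H,\Gamma\rangle\,dP_t\,dt .
\]
Fix $t\in[0,1]$ with $\int\langle H,\Gamma\rangle\,dP_t\ge3/4$. Since $\langle H,\Gamma\rangle\le\sqrt2L$, the set $\mathcal G=\{z:\langle H(z),\Gamma\rangle\ge1/2\}$ satisfies $P_t(\mathcal G)\ge1/(6L)$.

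We now change measure. Let $b_i$ be the eigenvalues of $2t\Gamma$, so that $\sum b_i^2\le4L^2$. Under $P_t$, the variable $\ell=\ln(dP_t/dP_0)$ is distributed as $\frac12\sum_i(b_i\zeta_i^2-\ln(1+b_i))$ with independent standard normal $\zeta_i$. Its mean is at most $L^2$ and its variance is at most $2L^2$. Thus $P_t(\ell>6L^2)\le2/(25L^2)\le1/(12L)$, and
\[
P_0(\mathcal G)\ge e^{-6L^2}P_t\big(\mathcal G\cap\{\ell\le6L^2\}\big)\ge\frac{e^{-6L^2}}{12L}.
\]

The point $Z$ has law $P_0$. Given $Z$, the matrix $\widehat H$ has mean $H(Z)$ and mean squared Frobenius error at most $4d(d+1)/J\le1/(32L^2)$. So $\|\widehat H-H(Z)\|_F\le1/(4L)$ with conditional probability at least $1/2$. If also $Z\in\mathcal G$, both conclusions hold.
\end{proof}

\subsection{Finding a Long Vector}

Write $x(y)$ for a point of $K$ with $\langle x(y),y\rangle\ge h_K(y)/2$, obtained from the oracle, and put $x(0)=0$. Given $\kappa\ge1$ and an integer $m\ge1$, let $\Delta$ be the least power of two that is at least $2^{21}\kappa^2T^2/\alpha$. Put
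\[
\Lambda=\Delta^{m+1}\le(C\kappa T)^{2m+2}.
\]

\begin{algo}[Long vector from tests]\label{alg:radius}
The input is an oracle for $K$, tests $(\phi_\sigma)_{\sigma>0}$, the number $\Lambda$, and $\eta\in(0,1/2]$.
\begin{enumerate}
\item Compute $b=\max_i\langle x(e_i),e_i\rangle$.
\item For each $\sigma^2\in[b^2/(4d\Lambda),8db^2]$ of the form $2^lb^2$ with $l\in\mathbb Z$, perform $\lceil1152\,d\Lambda^5e^{6\Lambda^2}\ln(1/\eta)\rceil$ independent trials. A trial runs Algorithm \ref{alg:hess} on $\phi_\sigma(\sigma\,\cdot)$ with $L=\Lambda$, sets $M=\widehat H_+/2$, draws a fresh $g$, and records $x(Mg)$.
\item Return the longest recorded vector.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:radius}
Let $K$ be a body with $T_2(K)\le T$. Suppose that $\phi_\sigma$ is $\kappa$-optimal for $(K,\sigma)$ for every $\sigma>0$. With probability at least $1-\eta$, Algorithm \ref{alg:radius} returns $x\in K$ with
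\[
\|x\|_2\ge\frac{D_0(K)}{2\Lambda\,d^{1/(4m)}} .
\]
It uses $\poly(d)\,e^{7\Lambda^2}\ln(1/\eta)$ operations, oracle calls and calls to the tests.
\end{theorem}

\begin{remark*}
Suppose that $\kappa$ and $T$ are polylogarithmic and the tests run in polynomial time. For every fixed $\gamma>0$, we obtain an $O(d^\gamma)$-approximation in quasi-polynomial time.
\end{remark*}

\begin{proof}
The operation count is immediate. We show that one of the noise levels succeeds.

\textbf{Choice of the noise level.} We have $b\le D_0\le2\sqrt d\,b$. Pick $\lambda_0\in[D_0^2,2D_0^2)$ of the form $2^lb^2$, and let $\lambda_i=\lambda_0\Lambda^{-i}$. By \eqref{eq:W}, $W(\lambda_0)=D_0^2$. Call $i\ge0$ a \emph{drop} if $W(\lambda_i)\ge\Delta W(\lambda_{i+1})$. If there is no drop before $i$, then
\[
D_0^2\Delta^{-i}\le W(\lambda_i)\le\sqrt d\,\lambda_i\le2\sqrt d\,D_0^2\Lambda^{-i},
\]
and so $\Delta^{mi}\le2\sqrt d$. Hence a first drop $i$ exists, and it satisfies this inequality.

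Put $\lambda=\lambda_i$, $\sigma^2=\lambda/\Lambda$ and $W=W(\lambda)$. Then
\begin{equation}\label{eq:Wlarge}
W\ge D_0^2(2\sqrt d)^{-1/m}.
\end{equation}
Since $\Lambda^i\le\Delta^{2mi}\le4d$, the algorithm tries this value of $\sigma$.

\textbf{Extraction.} By \eqref{eq:rate} and the definition of a drop,
\[
\kappa^2\rho^\star(K,\sigma)^2\le\frac{32\kappa^2W}{\alpha\Delta}\le\frac W{2^{16}T^2}.
\]
Take $\Sigma$ from Lemma \ref{lem:flat} at $\lambda$. Lemma \ref{lem:prior} applies, and $\Gamma=\Sigma/(16T^2\sigma^2)$ has Frobenius norm at most $\Lambda$. By Lemma \ref{lem:hess}, with probability at least $e^{-6\Lambda^2}/(24\Lambda)$ a trial produces
\[
M\succeq0,\qquad\|M\|_F\le1,\qquad\langle M,\Sigma\rangle\ge2T^2\lambda/\Lambda .
\]
Fix such an $M$.

\textbf{Rounding.} Let $y=Mg$ and $x=x(y)$. The operator norm bound in Lemma \ref{lem:flat} gives $\Sigma^{1/2}\succeq(\sqrt W/\lambda)\Sigma$. Therefore
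\[
\frac{2T^2\sqrt W}\Lambda\le\langle M,\Sigma^{1/2}\rangle=\E\langle y,\Sigma^{1/2}g\rangle\le\E\big[h_K(y)\|\Sigma^{1/2}g\|_K\big]\le2T\big(\E\|x\|_2^2\|y\|_2^2\big)^{1/2}.
\]
With $a^2=W/(2\Lambda^2)$, this gives $\E\|x\|_2^2\|y\|_2^2\ge2a^2$. On the other hand, $\E\|y\|_2^2\le1$ and $\E\|y\|_2^4\le3$, so
\[
\E\|x\|_2^2\|y\|_2^2\le a^2+D_0^2\sqrt{3\,\Pp(\|x\|_2>a)} .
\]
By \eqref{eq:Wlarge}, $a\ge D_0/(2\Lambda d^{1/(4m)})$. It follows that
\[
\Pp(\|x\|_2>a)\ge\frac{a^4}{3D_0^4}\ge\frac1{48d\Lambda^4}.
\]
Each trial at this noise level thus succeeds with probability at least $e^{-6\Lambda^2}/(1152\,d\Lambda^5)$. All of them fail with probability at most $\eta$.
\end{proof}

\subsection{Equivalence of Detection and Width Approximation}

Consider three problems with approximation factor $\beta\ge1$.
\begin{itemize}
\item[(D)] \emph{Detection.} Given $K$, $\sigma$ and $Y$, return the decision of a $\beta$-optimal test.
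\item[(W)] \emph{Width approximation.} Given $K$ and $k$, return an orthogonal projection $P$ of rank at most $2k$ and a number $\widehat D_k$ with $\max_{\theta\in K}\|\theta-P\theta\|_2\le\widehat D_k\le\beta D_k$.
\item[(Q)] \emph{Quadratic maximization.} Given $K$ and $X\succ0$, return $x\in K$ with $x^\top Xx\ge\beta^{-2}\max_{\theta\in K}\theta^\top X\theta$.
\end{itemize}
In (W) and (Q), a failure probability $\eta$ is part of the input. A body comes with an oracle and possibly with a description. The image $AK$ is described by $A$ together with the description of $K$. The \emph{input size} is the sum of $d$, the description length and, where relevant, $\ln(R/r)$, $|\ln(\sigma/r)|$, $\ln(1/\eta)$ and the logarithm of the condition number of $X$.

\begin{theorem}\label{thm:equiv}
Let $\mathcal K$ be a class of bodies that is closed under invertible linear maps and satisfies $T_2(K)\le d^{o(1)}$ uniformly. The following property holds for all of {\rm(D)}, {\rm(W)} and {\rm(Q)}, or for none of them:
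\begin{quote}
for every $\gamma>0$, a randomized algorithm solves the problem on $\mathcal K$ with factor $O(d^\gamma)$, in time $\exp(O(d^\gamma))$ times a polynomial in the input size.
\end{quote}
\end{theorem}

The new implication is from (D) to (Q). The step from (Q) to (W) is the ellipsoid method of \cite{LN2} followed by a rounding. We prove the version we need in Appendix \ref{app:ellipsoid}.

\begin{lemma}\label{lem:ellipsoid}
Problem {\rm(W)} with factor $2\beta$ reduces to $\poly(d,\ln(R/r))$ instances of {\rm(Q)} with factor $\beta$, on the same body and with condition numbers at most $3R^2/r^2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:equiv}]
Assume the property for (D), and fix $\gamma>0$. Choose an integer $m\ge1/(2\gamma)$ and put $\gamma'=\gamma/(8m+8)$. We may take both $\kappa$ and $T$ to be $O(d^{\gamma'})$, and then $\Lambda=O(d^{\gamma/2})$. Apply Theorem \ref{thm:radius} to $X^{1/2}K\in\mathcal K$ and multiply the output by $X^{-1/2}$. This solves (Q) with factor $O(d^\gamma)$ in the required time.

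Lemma \ref{lem:ellipsoid} and a union bound take us from (Q) to (W).

Finally, solve (W) with factor $\beta$ for every $k$, with total failure probability $\alpha/2$. Choose the $k$ that minimizes $\widehat D_k^2+\sigma^2\sqrt k$. Run the test of Proposition \ref{prop:rate} on its projection, with $\alpha/2$ in place of $\alpha$. The squared detection radius is at most $C\beta^2W(\sigma^2)$. By \eqref{eq:rate}, the test is $O(\beta T)$-optimal.
\end{proof}

\section{Limits of Testing Procedures}\label{sec:limits}

\subsection{Nearly QCO Bodies}

\begin{definition}[Nearly QCO body]
A set is \emph{orthosymmetric} if it is invariant under sign changes of the coordinates. An orthosymmetric convex set $Q$ is \emph{QCO} if $\{(\theta_1^2,\dots,\theta_d^2):\theta\in Q\}$ is convex. An orthosymmetric body $K$ is \emph{$(1+\delta)$-QCO} if $Q\subset K\subset(1+\delta)Q$ for some QCO set $Q$.
\end{definition}

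QCO bodies are exactly 2-convex and have type-2 constant $O(\sqrt{\ln(ed)})$ \cite{Ney}. For $\delta\le1$, a $(1+\delta)$-QCO body therefore meets all hypotheses of \cite{LN2}, except that its 2-convexity constant is only bounded by $1+\delta$.

Our hard bodies hide a cube inside what looks like a ball. For a nonempty set $S\subset[d]$, $\tau>0$ and $\delta\in(0,1]$, put $r=|S|^{1/4}$ and
\[
Q_S=\Big\{u+v:\ \operatorname{supp}v\subset S,\ \frac{\|u\|_2^2}{r^2}+\frac{\|v\|_\infty^2}{\tau^2}\le1\Big\},\qquad K_S=\operatorname{conv}\big(Q_S\cup(1+\delta)rB\big).
\]
The radii supplied with $K_S$ are $r$ and $2r+\tau\sqrt d$.

\begin{lemma}\label{lem:body}
The body $K_S$ is $(1+\delta)$-QCO and has the following properties.
\begin{enumerate}
\item[(i)] It contains every $\theta$ supported on $S$ with $\|\theta\|_\infty\le\tau$.
\item[(ii)] Its minimax radius satisfies $\rho^\star(K_S,1)^2\le33\sqrt{|S|}/\alpha$.
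\item[(iii)] If $y\ne0$ and $\tau\|y_S\|_1\le\sqrt\delta\,r\|y\|_2$, then the oracles for $K_S$ and for $(1+\delta)rB$ give the same answer at $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
A vector $\theta$ lies in $Q_S$ exactly when some $w\ge0$ satisfies
\[
\frac w{\tau^2}+\frac1{r^2}\Big(\sum_{j\notin S}\theta_j^2+\sum_{j\in S}(|\theta_j|-\sqrt w)_+^2\Big)\le1 .
\]
We have $(\sqrt z-\sqrt w)_+^2=\sup_{0<a\le1}\{(1-a)z+(1-1/a)w\}$. So the left side is jointly convex in $(\theta_1^2,\dots,\theta_d^2,w)$, and $Q_S$ is QCO. As $rB\subset Q_S$, we get $Q_S\subset K_S\subset(1+\delta)Q_S$.

Property (i) is clear. Every $\theta\in K_S$ has $\|\theta_{S^c}\|_2\le2r$, so (ii) follows from Proposition \ref{prop:rate} with the projection onto $S$.

For (iii), the assumption gives
\begin{equation}\label{eq:support}
h_{Q_S}(y)=\big(r^2\|y\|_2^2+\tau^2\|y_S\|_1^2\big)^{1/2}<(1+\delta)r\|y\|_2 .
\end{equation}
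The unique maximizer over $K_S$ is therefore $(1+\delta)ry/\|y\|_2$. This is a boundary point of both bodies, so their gauges agree at $y$. The gauge of the ball dominates that of $K_S$ and is differentiable at $y$. Its gradient is thus the only subgradient of either gauge there.
\end{proof}

\subsection{A Simple Case: Oracle Access}

\begin{theorem}\label{thm:oracle}
\begin{enumerate}
\item[(i)] For each $\sigma$, a linear-time test that makes no queries is $Cd^{1/8}$-optimal for every orthosymmetric body in $\R^d$.
\item[(ii)] Let $d\ge100$ and $\delta\in(0,1]$. Consider a test that knows only the radii of $K$ and makes at most $\frac1{20}\exp(\delta d^{1/4}/9)$ oracle queries. The queries may be adaptive and may depend on the data. There is a $(1+\delta)$-QCO body $K$ such that the test is not $(\sqrt\alpha\,d^{1/8}/13)$-optimal for $(K,1)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:oracle}. For any fixed $\gamma\in(0,1/4]$ and $\delta=d^{-1/4+\gamma}$, polynomially many queries improve the worst-case factor by at most a constant over no queries. At $\delta=0$ they reduce it to a polylogarithm \cite{LN2}.

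\subsection{Hardness from a Worst-Case Assumption}

An oracle lower bound says nothing about a test that can read the description of $K$. Lemma \ref{lem:hess} lets us handle such tests. Algorithms are now randomized Turing machines. They receive $Y$ rounded to a polynomial number of binary digits of their choice. The randomized exponential time hypothesis (see \cite{IP}) asserts that, for some $c_0>0$, no randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{c_0n})$.

\begin{theorem}\label{thm:eth}
There is a family of $(1+d^{-1/9})$-QCO bodies $K_z\subset\R^d$, indexed by strings $z$ of length at least $d$, with the following properties.
\begin{enumerate}
\item[(i)] Given $z$, a single polynomial-time machine answers oracle queries for $K_z$ to any requested accuracy, in the weak sense of \cite{GLS}.
\item[(ii)] Let $\kappa(d)\le c_1d^{1/16}$ be a positive integer computable in time $\poly(d)$. Suppose that an algorithm with input $(z,Y)$ runs in time $\poly(|z|)$ and is $\kappa(d)$-optimal for $(K_z,1)$ whenever $d$ is large. Then 3-SAT on $n$ variables has a randomized algorithm with one-sided error and running time $\poly(n)\exp(C\kappa(d)^4)$, for some $d\in[n^4,4n^4]$.
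\end{enumerate}
Consequently, no polynomial-time test on this family is, for all large $d$,
\begin{itemize}
\item $O((\ln d)^{1/4})$-optimal, unless $\mathsf{NP}=\mathsf{RP}$;
\item $(\ln d)^{O(1)}$-optimal, unless $\mathsf{NP}$ has randomized quasi-polynomial algorithms;
\item $c'd^{1/16}$-optimal, for some $c'=c'(\alpha,c_0)>0$, under the randomized exponential time hypothesis.
\end{itemize}
\end{theorem}

In the proof (Appendix \ref{app:eth}), the set $S$ encodes the unique solution of a satisfiability instance. Any query that could reveal $S$ already contains enough information to decode it, so the oracle is efficient. A near-optimal test lets us produce such a query from pure noise.

\begin{remark*}
Estimation is easy on these bodies. At unit noise, soft thresholding has risk at most $(2\ln d+1)(1+\sum_j\min\{\mu_j^2,1\})$ \cite{DJ}. An orthosymmetric body that contains $\mu$ also contains the box $\prod_j[-|\mu_j|,|\mu_j|]$, whose minimax risk is at least $c\sum_j\min\{\mu_j^2,1\}$ \cite{DLM}. Since $e_1\in K_z$, thresholding is minimax over every $K_z$ up to a factor $O(\ln d)$.
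\end{remark*}

\subsection{Beyond Type-2 Bodies}

By Proposition \ref{prop:rate}, one projection computed in advance gives an $O(T_2(K))$-optimal test. The gaps above therefore disappear if unlimited preprocessing of $K$ is allowed. We now show that this depends on the type-2 condition. For $d=n^2$, consider the polytope of $n\times n$ matrices
\[
K_{n,k}=\Big\{\theta:\ \max_{i,j}|\theta_{ij}|\le1,\ \ \sum_{i,j}|\theta_{ij}|\le k^2,\ \ \sum_i\max_j|\theta_{ij}|\le k,\ \ \sum_j\max_i|\theta_{ij}|\le k\Big\}.
\]
It is orthosymmetric, and its gauge is computable in linear time.

\begin{theorem}\label{thm:pc}
Fix $\gamma\in(0,1/40)$, and let $k=\lfloor n^{1/2-\gamma}\rfloor$ and $\sigma^2=20\ln n$. Assume that no family of polynomial-size circuits distinguishes $G(2n,1/2)$ from the same graph with a planted $k$-clique, with advantage $1/4$ for all large $n$. Then no family of polynomial-size randomized circuits is $d^{1/40-\gamma}$-optimal for $(K_{n,k},\sigma)$ for all large $n$.
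\end{theorem}

The proof is in Appendix \ref{app:pc}.

\section{Discussion}\label{sec:disc}

Width approximation entered constrained detection as one way to build a test. On classes of type-2 bodies closed under invertible linear maps, Theorem \ref{thm:equiv} shows that every near-optimal method can be made to perform it, at the scale stated there. Theorems \ref{thm:oracle} and \ref{thm:eth} show that a polynomial statistical-computational gap appears within a factor $1+o(1)$ of the class treated in \cite{LN2}.

We have not proved an equivalence in polynomial time with polylogarithmic factors. The loss $d^{1/(4m)}$ in Theorem \ref{thm:radius} arises when the widths decay very slowly, so that the first drop comes late. We do not know whether it can be removed.

Three further questions remain. The exponent $1/16$ in Theorem \ref{thm:eth} does not match the upper bound $1/8$. The bodies in that theorem are given by programs, and it would be useful to have the same gap for type-2 bodies given by small linear or semidefinite programs. Finally, our lower bounds use clean data, and the size of the gap under heavy contamination is open.

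\appendix
\section{Deferred Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:flat}}\label{app:flat}

Write $W=W(\lambda)$. For $0\preceq A\preceq I$, let $P$ project onto the eigenvectors of $A$ with eigenvalue at least $1/2$. Then $\operatorname{rank}P\le4\|A\|_F^2$ and $I-P\preceq2(I-A)$. Hence
\[
\max_{\theta\in K}\theta^\top(I-A)\theta+\lambda\|A\|_F\ge W/2 .
\]
The expression $\langle I-A,\Sigma_0\rangle+\lambda\|A\|_F$ is convex in $A$ and affine in $\Sigma_0$. By the minimax theorem, some $\Sigma_0$ in the compact set $\operatorname{conv}\{\theta\theta^\top:\theta\in K\}$ satisfies
\begin{equation}\label{eq:dual}
\langle I-A,\Sigma_0\rangle+\lambda\|A\|_F\ge W/2\qquad\text{for all }0\preceq A\preceq I .
\end{equation}

If $\|\Sigma_0\|_F\le\lambda$, put $\Sigma_1=\Sigma_0$ and $A=0$. Otherwise choose $u>0$ so that $\Sigma_1=\min(\Sigma_0,u)$ has Frobenius norm $\lambda$, and put $A=\Sigma_1/u$. In the second case $I-A$ vanishes on the eigenvectors where $\Sigma_0$ and $\Sigma_1$ differ, and $\langle A,\Sigma_1\rangle=\lambda\|A\|_F$. In both cases the left side of \eqref{eq:dual} equals $\tr\Sigma_1$. So $\tr\Sigma_1\ge W/2$ and $\|\Sigma_1\|_F\le\lambda$.

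Let $v=\lambda^2/W$ and $\Sigma=\min(\Sigma_1,v)$. Since $(x-v)_+\le x^2/(4v)$, this lowers the trace by at most $W/4$. The last three claims follow.

For the first claim, write $\Sigma_0=\sum_ip_i\theta_i\theta_i^\top$ as a finite convex combination with $\theta_i\in K$. For independent standard normal $\zeta_i$, the vector $\sum_i\zeta_i\sqrt{p_i}\,\theta_i$ has law $\N(0,\Sigma_0)$. Conditioning on the $|\zeta_i|$ and using type 2 gives $\E\|\Sigma_0^{1/2}g\|_K^2\le T^2$. Since $\Sigma\preceq\Sigma_0$, Jensen's inequality gives the same bound for $\Sigma$. \qed

\subsection{Proof of Lemma \ref{lem:ellipsoid}}\label{app:ellipsoid}

For $k=0$, solve (Q) with $X=I$ and return $P=0$ and $\widehat D_0=\beta\|x\|_2$. For $k=d$, return $P=I$ and $\widehat D_d=0$.

Let $0<k<d$, so that $D_k\ge r$. Put $u=r^2/(2R^2)$ and
\[
\mathcal X=\{X:0\preceq X\preceq I,\ \tr X=d-k\}.
\]
Within its affine hull, $\mathcal X$ lies between the Frobenius balls of radii $1/d$ and $\sqrt d$ about $(1-k/d)I$. Run the ellipsoid method in this affine space, starting from the larger ball. At a center outside $\mathcal X$, use an eigenvector to make a cut that keeps all of $\mathcal X$. At a center $X\in\mathcal X$, solve (Q) for $X+uI$ to get $x\in K$. Record $v(X)=x^\top(X+uI)x$, and keep the half-space $\{X':x^\top X'x\le x^\top Xx\}$.

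Let $P^\star$ attain $D_k$. The set $(1-u)(I-P^\star)+u\mathcal X$ is contained in $\mathcal X$ and contains a ball of radius $u/d$. By the volume bound for the ellipsoid method \cite{GLS}, one of its points $X'$ is cut off within $O(d^4\ln(2dR/r))$ steps. This can only happen at a center $X\in\mathcal X$, and there
\[
v(X)<x^\top(X'+uI)x\le D_k^2+2uR^2\le2D_k^2 .
\]

Now take the visited center $X\in\mathcal X$ with the least $v(X)$. Let $P$ project onto its eigenvectors with eigenvalue at most $1/2$. Since $\tr(I-X)=k$, the rank of $P$ is at most $2k$. For $\theta\in K$,
\[
\|\theta-P\theta\|_2^2\le2\theta^\top X\theta\le2\beta^2v(X)\le4\beta^2D_k^2 .
\]
Return $P$ and $\widehat D_k=\beta\sqrt{2v(X)}$. \qed

\subsection{Proof of Theorem \ref{thm:oracle}}\label{app:oracle}

We use two standard facts. The total variation distance is at most $\frac12\sqrt{\chi^2}$. The $\chi^2$ divergence of a mixture of the laws $\N(\mu,I)$ from $\N(0,I)$ is $\E e^{\langle\mu,\mu'\rangle}-1$, where $\mu,\mu'$ are independent draws from the prior.

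\textbf{Part (i).} Rescale so that $\sigma=1$. Reject when
\[
\sum_j(Y_j^4-6Y_j^2+3)>\sqrt{24d/\alpha}.
\]
By the Hermite expansion, the statistic has mean $a=\|\mu\|_4^4$ and variance
\[
\sum_j(16\mu_j^6+72\mu_j^4+96\mu_j^2+24)\le16a^{3/2}+120a+72d .
\]
The null variance is $24d$. By Chebyshev's inequality the level is at most $\alpha$, and the power is at least $1-\alpha$ once $a\ge C_1\sqrt d$, for a suitable $C_1\ge1$.

Suppose that $\mu\in K$ has $a<C_1\sqrt d$. Put $t=(C_1\sqrt d)^{-1/4}\le1$, and give the coordinates of $t\mu$ independent random signs. This prior is supported in $K$, on vectors of norm $t\|\mu\|_2$. Its $\chi^2$ divergence is
\[
\prod_j\cosh(t^2\mu_j^2)-1\le e^{t^4a/2}-1<1 .
\]
The total variation distance is below $1/2\le1-2\alpha$, so $\rho^\star\ge t\|\mu\|_2$. Thus every $\mu\in K$ with $\|\mu\|_2>\rho^\star/t$ has $a\ge C_1\sqrt d$. The test is $C_1^{1/4}d^{1/8}$-optimal.

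\textbf{Part (ii).} Let $s=\lfloor\sqrt d/10\rfloor\ge\sqrt d/20$. Fix $s$ disjoint blocks of $\ell=100s$ coordinates. Form $S$ by choosing one coordinate uniformly and independently from each block. Use $K_S$ with $\tau=1$, and let $\mu=\mathbf 1_S$.

Suppose that the test is $\kappa$-optimal on every $K_S$, with $\kappa=\sqrt\alpha\,d^{1/8}/13$. By Lemma \ref{lem:body}, $\mu\in K_S$ and
\[
\kappa^2\rho^\star(K_S,1)^2\le33d^{1/4}\sqrt s/169<s=\|\mu\|_2^2 .
\]
Averaged over $S$, the rejection probabilities for $Y=\mu+g$ and for $Y=g$ then differ by at least $1/2$.

Run a copy of the test on the same data and random bits, with the oracle of the ball $(1+\delta)rB$. Its queries and decision depend on $S$ only through $Y$. The $\chi^2$ divergence between the two laws of $Y$ is $(1+(e-1)/\ell)^s-1\le0.018$. So the rejection probabilities of the copy differ by at most $0.07$. By Lemma \ref{lem:body}(iii), the test and its copy agree unless some query $y$ of the copy satisfies
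\begin{equation}\label{eq:bad}
\|y_S\|_1>\sqrt\delta\,r\|y\|_2 .
\end{equation}

Under either hypothesis, the choices in the blocks are independent given $Y$. Let $p_j=\Pp(j\in S\mid Y)$. Under the null, $\|p\|_2^2=s/\ell\le1$. Under the alternative, $p_j$ is proportional to $e^{Y_j}$ within each block. The expectation of $\sum p_j^2$ over a block equals the expected posterior probability of the true coordinate. By the inequality between harmonic and arithmetic means, this is at most
\[
\E e^{1+g_1}\cdot\E\Big(\sum_{j=2}^\ell e^{g_j}\Big)^{-1}\le\frac{e^2}{\ell-1}.
\]
Hence $\Pp(\|p\|_2>1)\le e^2s/(\ell-1)\le0.08$.

The number of queries is at most $\frac1{20}e^{\delta\sqrt s/2}$. If $\delta\sqrt s<4$, there are none. Otherwise $\sqrt\delta\,r\ge2$. Condition on the random bits and on $Y$ with $\|p\|_2\le1$, which fixes the queries of the copy. For a unit vector $y$, the variable $\|y_S\|_1$ is a sum of independent terms, one for each block. Its mean is at most $1$, and the squared ranges of the terms sum to at most $1$. By Hoeffding's inequality, \eqref{eq:bad} has probability at most
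\[
e^{-2(\sqrt\delta r-1)^2}\le e^{-\delta\sqrt s/2}.
\]
A union bound over the queries gives $1/20$. The rejection probabilities of the original test therefore differ by at most $0.07+0.08+2/20<1/2$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:eth}}\label{app:eth}

We use two published results.
\begin{itemize}
\item \emph{Weighted list decoding} \cite{GS}. Give the points of $\mathbb F_q^2$ nonnegative integer weights $a_j$, and let $1\le n<q$. In time polynomial in $q$ and $\sum a_j$, one can list all polynomials of degree at most $n$ whose graph has total weight greater than $\sqrt n\,\|a\|_2$.
\item \emph{Isolation} \cite{VV}. Adding a random number of random parity constraints to a satisfiable formula on $n$ variables leaves exactly one solution with probability $\Omega(1/n)$.
\end{itemize}

\textbf{Decoding.} Let $n$ be large, let $q\in[n^2,2n^2]$ be prime, and index the $d=q^2$ coordinates by $\mathbb F_q^2$. For $w\in\{0,1\}^n$, let $S_w$ be the graph of $t\mapsto\sum_iw_it^{i-1}$, so that $|S_w|=q$. Given a nonzero rational vector $y$, we can list in polynomial time all $w$ with
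\begin{equation}\label{eq:decode}
\|y_{S_w}\|_1\ge2\sqrt n\,\|y\|_2 .
\end{equation}
To see this, rescale so that $\|y\|_\infty=d$, and use the weights $a_j=\lfloor|y_j|\rfloor$. Then $\|y\|_2>q$, and \eqref{eq:decode} implies
\[
\sum_{j\in S_w}a_j\ge2\sqrt n\,\|y\|_2-q>\sqrt n\,\|a\|_2 .
\]

\textbf{The bodies.} A string $z$ in the family lists $q$, an integer $1\le L\le\sqrt n/32$, and a Boolean circuit on $n$ inputs with exactly one satisfying assignment $w^\star$. It is padded to length at least $d$. Let $K_z=K_S$ with
\[
S=S_{w^\star},\qquad r=q^{1/4},\qquad\tau^2=2Lq^{-1/2}\ln(32q),\qquad\delta=d^{-1/9}.
\]
For large $n$,
\begin{equation}\label{eq:hide}
\frac{4n\tau^2}{r^2}=\frac{8nL\ln(32q)}q\le\frac{\ln(32q)}{4\sqrt n}\le(4n^4)^{-1/9}\le\delta .
\end{equation}

\textbf{Part (i).} On a query $y$, list the $w$ that satisfy \eqref{eq:decode} and evaluate the circuit on each. If one is satisfying, it is $w^\star$ and $S$ is known. The support function of $K_S$ is then the explicit maximum of $(1+\delta)r\|\cdot\|_2$ and the function $h_{Q_S}$ in \eqref{eq:support}. The query can be answered in polynomial time by \cite[Chapter 4]{GLS}.

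If none is satisfying, then $\|y_S\|_1<2\sqrt n\,\|y\|_2$. By \eqref{eq:hide} and Lemma \ref{lem:body}(iii), the answer for the ball $(1+\delta)rB$ is correct.

\textbf{Part (ii).} Given a 3-SAT formula, apply isolation and form $z$ with $L=\lceil2^{16}\kappa^2/\alpha\rceil$, where $\kappa=\kappa(d)$. Since $d\le4n^4$, we have $L\le\sqrt n/32$ if $c_1$ is small. Run Algorithm \ref{alg:hess} on the test with input $z$, stopping each call at its time bound. Decode the diagonal $y$ of $\widehat H$, if it is nonzero. Accept only if a listed $w$ satisfies the formula. An unsatisfiable formula is never accepted.

Suppose that isolation succeeded. Let $\Gamma$ be $Lq^{-1/2}$ times the coordinate projection onto $S$. Then $\|\Gamma\|_F=L$ and $\tr\Gamma=L\sqrt q$. For $\theta\sim\N(0,\Gamma)$, a union bound gives $\Pp(\|\theta\|_\infty>\tau)\le1/16$. By \eqref{eq:small} and Lemma \ref{lem:body}(ii), with probability at least $15/16$,
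\[
\|\theta\|_2^2>2^{-10}L\sqrt q\ge64\kappa^2\sqrt q/\alpha>\kappa^2\rho^\star(K_z,1)^2 .
\]
By Lemma \ref{lem:body}(i), $\theta$ lies in the alternative with probability at least $7/8$. As in Lemma \ref{lem:prior}, the test has advantage at least $3/8$ against $\Gamma$. Lemma \ref{lem:hess} now shows that, with probability at least $e^{-6L^2}/(24L)$,
\[
\|y\|_2\le\frac74\qquad\text{and}\qquad\|y_S\|_1\ge\frac{\sqrt q}{4L} .
\]
Every $y'$ with $\|y'-y\|_2\le1/(8L)$ then has $\|y'\|_2\le2$ and $\|y'_S\|_1\ge\sqrt q/(8L)\ge4\sqrt n$. So $w^\star$ satisfies \eqref{eq:decode} for $y'$ and is found.

This slack handles finite precision. Suppose that the test rounds its data to $b=\poly(n)$ digits. It is still a measurable function of the exact data, so the analysis above applies. In time polynomial in $n$ and $b'$, we can generate the Gaussian vectors of Algorithm \ref{alg:hess} to accuracy $2^{-b'}$, coupled to exact ones except with probability $2^{-b'}$. The rounded inputs to the test then agree with the exact rounded inputs, except with probability $\poly(n)2^{b-b'}$. A polynomial $b'$ makes these probabilities less than $e^{-6L^2}/(48L)$ in total, and makes the error in $y$ less than $1/(8L)$.

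One attempt takes polynomial time and succeeds on a satisfiable formula with probability $\Omega(e^{-6L^2}/(nL))$. Repeating it $O(nLe^{6L^2})$ times proves (ii). The three consequences follow by substituting the stated values of $\kappa$, rounded up, and using $d^{1/4}\le\sqrt2\,n$. \qed

\subsection{Proof of Theorem \ref{thm:pc}}\label{app:pc}

\textbf{The minimax radius.} Let $m=\lceil k^{1/5}\rceil$ and $\mu\in K_{n,k}$. At most $km$ rows and $km$ columns contain an entry larger than $1/m$ in absolute value. Outside some $km\times km$ submatrix, all entries are therefore at most $1/m$ in absolute value. Their squares sum to at most $k^2/m$.

Put $\nu=(km)^2$ and $x=2km\ln n+\ln(1/\alpha)$. Reject if some $km\times km$ submatrix of $Y$ has squared norm greater than $\sigma^2(\nu+2\sqrt{\nu x}+2x)$. There are at most $n^{2km}$ submatrices, and $\Pp(\chi^2_\nu>\nu+2\sqrt{\nu x}+2x)\le e^{-x}$ \cite{LM}. So the level is at most $\alpha$. By Chebyshev's inequality, the power is at least $1-\alpha$ when one such submatrix of $\mu$ has squared norm at least $C\sigma^2(\sqrt{\nu x}+x)$. Hence
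\[
\rho^\star(K_{n,k},\sigma)^2\le k^2/m+C\sigma^2(km)^{3/2}\ln n\le C'k^{9/5}\ln^2n .
\]
For $\kappa=d^{1/40-\gamma}$, we have $\kappa^2=n^{1/10-4\gamma}$, while $k^{1/5}$ has order $n^{1/10-\gamma/5}$. Thus $\kappa\rho^\star=o(k)$.

\textbf{The reduction.} Take the $n\times n$ block of the adjacency matrix between the two halves of the vertex set. Without a clique, its entries are independent fair bits. With a clique, the entries in some $I\times J$ are set to $1$, where $|I|+|J|=k$. With probability $1-o(1)$, both $|I|$ and $|J|$ are at least $k/3$.

Let $f_a$ be the density of $\N(a,\sigma^2)$. Following \cite{MW}, replace each $1$ by a sample from $f_1$, and each $0$ by a sample from the density proportional to $(2f_0-f_1)_+$. We have $f_1\le2f_0$ on $(-\infty,\sigma^2\ln2]$, and $f_1$ gives mass at most $n^{-3}$ to the complement. A fair bit is therefore mapped to a law within total variation $n^{-3}$ of $f_0$. The rounded samples can be generated in polynomial time with negligible error.

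Up to total variation $o(1)$, the resulting matrix is Gaussian with noise level $\sigma$. Its mean is $0$ without a clique. With a clique, and given $I$ and $J$, its mean is $\mathbf 1_I\mathbf 1_J^\top$. This matrix lies in $K_{n,k}$ and has norm at least $k/3>\kappa\rho^\star$ with probability $1-o(1)$. A $\kappa$-optimal test would thus distinguish the two graph distributions with advantage $1/2-o(1)$. Fixing the random bits gives circuits that contradict the assumption. \qed

\end{document}
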